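# The Limits of Client Sampling in the Subsampled Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed learning where $n$ clients hold $r$ records each, and in every round a secret cohort of $k=\gamma n$ clients sends locally private messages through a shuffler. With one message per client, sampling and shuffling give the accuracy of the central model, but only after many rounds. We ask how much can be gained by letting clients send more.

Our principal result is a lower bound for adaptive protocols with any number of messages per client and any secret participation schedule. Let $N=nr$, let the local privacy parameter be bounded, and let $\rho$ be the record-level Rényi privacy budget. After $T$ rounds, the excess empirical risk in dimension $d$ is $\Omega(\sqrt{d/J})$, where
$$J=\min\{N^2\rho,\ \gamma N^2\rho+Tk^2\log(e/\gamma)\},$$
whenever this rate lies between $C/\sqrt n$ and $1$. Minibatch CLDP-SGD attains the rate within a factor $\sqrt{\log(e/\gamma)}$, apart from the usual $1/\sqrt T$ term. So for the first $r^2\rho/\log(e/\gamma)$ epochs, the error stays a factor $\sqrt{n/k}$ above the central rate. We also bound the Rényi privacy of one round from both sides, which locates the minibatch size at which client sampling stops amplifying privacy.

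## 1 Introduction

In federated learning, a server trains a model by repeatedly consulting a small cohort of clients. Local differential privacy (LDP) protects the clients from the server, but it is expensive in accuracy. The loss can be recovered by hiding who sent each message and by hiding who was in the cohort.

Girgis, Data and Diggavi [GDD21] analyze the Rényi differential privacy (RDP) of these two steps together. For an $\epsilon_0$-LDP randomizer with $\epsilon_0\le1$, the leading term of both their upper and their lower bound is of order $\lambda\gamma^2\epsilon_0^2/k$ per round. From this they derive a privacy-convergence trade-off for the CLDP-SGD algorithm. Their clients hold one record and send one message.

The algorithm was introduced in [GDD+21a] for clients that hold $r$ records and report on a minibatch of $s$ of them. This suggests a way to improve the trade-off. If the formula of [GDD21] extended to $ks$ messages and sampling rate $ks/N$, then privacy and gradient noise would depend only on the total number of messages. One could divide the number of rounds by $s$ at no cost.

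We show how far this improvement goes. A client that sends many messages reveals its presence, and the amplification from client sampling is then lost. The obstruction is not special to CLDP-SGD or to its analysis. Our contributions are:

- We bound the RDP of one round from above and below (Theorems 1 and 2). Client sampling gives its full amplification when $s\epsilon_0^2\lesssim k$. The secrecy of the cohort is worth only a constant factor when $s\epsilon_0^2\gtrsim k\log(e/\gamma)$.

- We prove a lower bound on the excess risk of all adaptive protocols of this type (Theorem 3). It assumes privacy only of the complete interaction, so better accounting cannot evade it. Its core is an inequality for the shuffler (Theorem 5): for independent clients, the labelled messages carry at most $O(k)$ times the information in the shuffled ones, plus $O(k)$, however many messages are sent.

- We show that CLDP-SGD with a suitable minibatch size nearly meets this bound (Theorem 4). Under the conditions of Corollary 1, the optimal excess risk has three regimes.

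| Number of epochs $\gamma T$ | Optimal excess risk |
|---|---|
| at most $r^2\rho/\log(e/\gamma)$ | $\Theta\big(\sqrt{n/k}\cdot\sqrt{d}/(N\sqrt\rho)\big)$ |
| in between | $\sqrt d/(k\sqrt T)$, up to a factor $\sqrt{\log(e/\gamma)}$ |
| at least $r^2\rho/\gamma$ | $\Theta\big(\sqrt{d}/(N\sqrt\rho)\big)$, the central rate |

**Related work:** We discuss the closest results here, and credit the sources of our techniques in Appendix A.

- *Accounting for shuffling:* The bounds of [GDD21] have been followed by sharper or more general analyses, including [KHH21, LHT22, FMT23, TL26]. These bound the privacy loss of a given mechanism. They do not limit the accuracy of other multi-round protocols.

- *Sampling in two stages:* It is noted in [GDD+21a] that sampling clients and then records does not give a uniform sample of records. Hasırcıoğlu and Gündüz [HG22] analyze such sampling with Gaussian noise, and observe that large local datasets can disclose who was sampled. Bun et al. [BDG+22] find a similar failure of amplification for cluster sampling. The qualitative effect behind Theorems 1 and 2 is therefore known. We find its threshold in the shuffle model.

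- *Lower bounds for private optimization:* The central lower bound [BST14] applies to our protocols, and Theorem 3 exceeds it by up to $\sqrt{n/k}$. Lowy and Razaviyayn [LR23] treat clients whose individual transcripts are private. Asi et al. [AFN+24] bound the number of messages needed for mean estimation in one round of shuffling. Menart and Nikolov [MN25] prove a minibatch lower bound with the same form as our middle regime, for non-smooth losses and a gradient oracle that is private in each call. We make no per-round assumption of this kind, and our losses are linear. We know of no earlier accuracy lower bound that quantifies the value of a secret cohort.

**Paper organization:** Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 prove the RDP bounds, Sections 6 and 7 prove the lower bound on the risk, and Section 8 proves achievability.

## 2 Preliminaries and Problem Formulation

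Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. We write $a=e^{\epsilon_0}$.

**Definition 1 (LDP).** A randomizer $\mathcal R$ with finite range is $\epsilon_0$-LDP if $\Pr[\mathcal R(x)=y]\le a\Pr[\mathcal R(x')=y]$ for all $x,x',y$.

The same inequality then holds for any two mixtures of output distributions of $\mathcal R$.

**Definition 2 (RDP).** A mechanism is $(\lambda,\epsilon(\lambda))$-RDP if its output distributions $Q,Q'$ on any two datasets that differ in one record satisfy $\frac1{\lambda-1}\log\mathbb E_Q[(Q'/Q)^\lambda]\le\epsilon(\lambda)$.

For $\lambda>1$ this implies $\mathrm{KL}(Q'\|Q)\le\epsilon(\lambda)$. We use three standard facts, where $h$ denotes differential entropy.

**Lemma 1.**

(a) *(Entropy power inequality [DCT91].)* If $V_1,\dots,V_m$ are independent random vectors with finite variances and finite differential entropies, and $\sum_i c_i^2=1$, then $h(\sum_ic_iV_i)\ge\sum_ic_i^2h(V_i)$.

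(b) *(From the I-MMSE formula [GSV05].)* If $F$ is a bounded random vector and $G=F+\mathcal N(0,\mathbf I/s)$ with independent noise, then $s\,\mathbb E\|F-\mathbb E[F|G]\|^2\le2I(F;G)$.

(c) *(Donsker–Varadhan.)* $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

### 2.1 Problem formulation

Client $i\in[n]$ holds $\mathcal D_i=(x_{i1},\dots,x_{ir})$, and $\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)$. The server wants to minimize $\frac1N\sum_{i,j}f(\theta,x_{ij})$ over the unit Euclidean ball of $\mathbb R^d$. Each $f(\cdot,x)$ is convex and $1$-Lipschitz. The *excess risk* is the expected suboptimality of the server's output.

**The two-stage mechanism.** A uniformly random cohort of $k$ clients is drawn. Each of them samples $s$ of its records and applies $\mathcal R$ independently to each. The server sees the histogram of the $ks$ messages. Records may be sampled with replacement or, if $s\le r$, without. The case $r=s=1$ is the mechanism of [GDD21].

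*Minibatch CLDP-SGD* applies this mechanism to gradients in each round, averages the messages, and takes a projected gradient step. Our lower bound covers a much larger class.

**Definition 3 (Subsampled shuffle protocol).** The *schedule* $S=(\mathcal U_1,\dots,\mathcal U_T)$ is a random sequence of $k$-subsets of $[n]$. It has an arbitrary joint distribution, is independent of the data and of all other coins, and is hidden from the server. The server has coins $\omega$. Round $t$ proceeds as follows.

1. Using $\omega$ and the earlier histograms, the server chooses an $\epsilon_0$-LDP randomizer $\mathcal R_t$ and integers $\ell_t\ge s_t\ge1$. For each client it also chooses a map from local datasets to lists of $\ell_t$ distributions, each a mixture of output distributions of $\mathcal R_t$.
2. Each client in $\mathcal U_t$ picks $s_t$ entries of its list uniformly without replacement, and independently draws one message from each.
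3. The server receives the histogram $H_t$ of these messages.

Privacy is required of the server's view $Y=(\omega,H_1,\dots,H_T)$, and the output is a function of $Y$.

Sampling records with replacement corresponds to a list of identical mixtures. The definition also allows adaptive clipping, deterministic local training, control variates held by the server, and schedules that reshuffle the clients in each epoch. Neither $s_t$ nor the message length is bounded.

## 3 Main Results

We begin with one round of the two-stage mechanism. Define
$$\mu=\epsilon_0\sqrt{s/k},\qquad \tau=\mu/r .$$
These measure how visible one client and one record, respectively, are in the histogram.

**Theorem 1 (Upper Bound).** For $0<\epsilon_0\le1$, every $\epsilon_0$-LDP randomizer and $2\le\lambda\le1/\tau$, the two-stage mechanism satisfies
$$\epsilon(\lambda)\le C\lambda\gamma\tau^2\min\{1,\gamma e^{C\mu^2}\}.$$

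**Theorem 2 (Lower Bound).** In the same range, the two-stage mechanism with binary randomized response has
$$\epsilon(\lambda)\ge c\lambda\gamma\tau^2\min\{1,\gamma e^{\mu^2/9}\}.$$

Both theorems hold for either way of sampling records. Our principal result is the following.

**Theorem 3 (Privacy-Convergence Converse).** Consider a subsampled shuffle protocol, with any $\epsilon_0>0$, that is $(\lambda,\rho)$-RDP for some $\lambda>1$. Let $\kappa\le Tk\log(e/\gamma)$ be the entropy of its schedule. For $v\in[1/r,1]$, put
$$J_v=\min\Big\{N^2\rho,\ \ 15a\gamma N^2\rho+\frac{15ak\kappa+a^2kT}{v}\Big\}.$$
For the loss $f(\theta,x)=-\langle\theta,x\rangle$ and some dataset of records in $\{\pm d^{-1/2}\}^d$, the excess risk is at least
$$\frac1{30}\min\Big\{1,\sqrt{d/J_v}\Big\}-\sqrt{v/n}.$$
If the protocol is instead $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le1/2$, the same holds with $\rho=3\epsilon^2+5\delta d$.

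The proof compares the server with an observer who sees the schedule and the sender of every message. For this observer the clients remain independent, given the unknown mean. Revealing the schedule adds at most $\kappa$ nats of information, and revealing the senders multiplies the information by $O(k)$.

**Theorem 4 (Privacy-Convergence Achievability).** For $\rho>0$, let
$$u=\frac{N^2\rho}{Tk^2},\qquad J^*=\gamma N^2\rho+Tk^2\log(1+u).$$
There are $s$ and $\epsilon_0\le1$ for which minibatch CLDP-SGD, with records sampled with replacement and with averaged iterates, satisfies:

1. **Privacy:** it is $(\lambda,\lambda\rho/2)$-RDP for $2\le\lambda\le2\min\{\sqrt{\gamma T/\rho},\ r/\sqrt{\log(e/\gamma)}\}$.
2. **Convergence:** its excess risk is at most $C\big(1/\sqrt T+\sqrt{d/J^*}\big)$.

**Corollary 1.** Let $J=\min\{N^2\rho,\ \gamma N^2\rho+Tk^2\log(e/\gamma)\}$. Suppose that $\rho\le1\le\gamma T$, that $r^2\ge\log(e/\gamma)$, and that $CJ/\min\{n,T\}\le d\le J$. Then the optimal worst-case excess risk of $(2,\rho)$-RDP subsampled shuffle protocols with $\epsilon_0\le1$ lies between
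$$c\sqrt{d/J}\qquad\text{and}\qquad C\sqrt{\log(e/\gamma)\,d/J}.$$
It is $\Theta(\sqrt{d/J})$ if $u\le1$, and also if $u\ge\gamma^{-b}$ for a fixed $b>0$.

A single dimension can exhibit all three regimes. If $r^2\rho\ge\log(e/\gamma)$, then every $d$ between $C\max\{1/k,\gamma\}\,\gamma N^2\rho$ and $\gamma N^2\rho$ meets the dimension condition for all $T\ge1/\gamma$.

**Remark 1.** Smaller cohorts can be less private. Fix $s\le r$ with $1\le s\epsilon_0^2\le n$, and let $2\le\lambda\le\sqrt r$. By Theorems 1 and 2, the worst-case RDP is minimized, up to constants, at $k\approx s\epsilon_0^2$. For $k\le cs\epsilon_0^2/\log n$ it has order $\lambda s\epsilon_0^2/(nr^2)$, the same as when every client participates.

**Remark 2.** The parameter $v$ controls how much the clients differ in the hard instance. For $v=1/r$ all records are identically distributed, and the subtracted term is only $1/\sqrt N$. For the population risk of the hard instance, the proof gives the bound with no subtracted term.

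**Remark 3.** The converse also holds if the server receives $H_t=\sum_{i\in\mathcal U_t}f_{t,i}(\mathcal D_i)+\mathcal N(0,\mathbf I)$, for arbitrary adaptively chosen functions $f_{t,i}$. In Section 6, take $Z_i=f_{t,i}(\mathcal D_i)+\mathcal N(0,\mathbf I/k)$. Lemma 1(a) then gives Theorem 5 with factor $k$ and no additive term, so $J_v$ becomes $\min\{N^2\rho,\gamma N^2\rho+k\kappa/v\}$.

**Remark 4.** Four things are left open.

- The factor $\sqrt{\log(e/\gamma)}$ in Corollary 1 is not removed for all $u$.
- Theorem 3 weakens as $\epsilon_0$ grows.
- It gives nothing for empirical risks below $\sqrt{v/n}$.
- Definition 3 excludes clients that keep secrets between rounds or correlate their messages by secret sharing.

## 4 Proof of Theorem 1: Upper Bound

We use the ternary bound of [GDD21, Theorem 4]. Let $G,G',G''$ be the distributions of the histogram of $m$ messages from an $\epsilon_0$-LDP randomizer, on three input vectors that differ only in the last position. Put $X=(G-G')/G''$ and $\bar m=\lfloor\frac{m-1}{2a}\rfloor+1$. That theorem gives, for integers $q\ge2$,
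$$\mathbb E_{G''}|X|^q\le(a-a^{-1})^q\Big[q\,\Gamma(q/2)(2/\bar m)^{q/2}+e^{-(m-1)/(8a)}\Big].$$
For $m=1$ this is immediate from Definition 1. It also applies when message distributions are mixtures. Taking $q$-th roots and using $e^{-x}\le x^{-1/2}$, we get for $\epsilon_0\le1$
$$\|X\|_q\le C\epsilon_0\sqrt{q/m},\qquad \mathbb E e^{tX}\le e^{Ct^2\epsilon_0^2/m}\quad(t\in\mathbb R).\tag{1}$$
The second bound is the usual sub-Gaussian consequence of the first, since $\mathbb E_{G''}X=0$.

Fix the local datasets of $k-1$ cohort members. Let $P_0,P,P'$ be the distributions of the histogram for three local datasets of the last member. The first is arbitrary, and the other two differ by replacing a record $x$ with $x'$. Put $L=P'/P$.

**Lemma 2.** If $\epsilon_0\le1$ and $\tau\le1$, then for all $q\ge1$,
$$\mathbb E_P(P/P_0)^4\le e^{C\mu^2},\qquad\mathbb E_PL^q\le e^{Cq^2\tau^2},\qquad\mathbb E_P(L-1)^4\le C\tau^4.$$

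*Proof.* Each quantity is an $f$-divergence up to an additive constant, so revealing more can only increase it. Let group $j\in[s]$ consist of the $j$-th message of every cohort member.

For the first bound, reveal all sampled record indices and the histogram of each group. Given the indices, the groups are independent. Each has a likelihood ratio $1+X$, with $X$ as in (1) for $m=k$. Since $\mathbb E(1+X)^5\le\mathbb Ee^{5X}$,
$$\mathbb E_P(P/P_0)^4=\mathbb E_{P_0}(P/P_0)^5\le e^{Cs\epsilon_0^2/k}.$$

For the other two bounds, we reveal enough to make the likelihood ratio a product $\tilde L=\prod_{j=1}^b(1+X_j)$ with independent centered $X_j$ and $\|X_j\|_q\le C\tau\sqrt{q/b}$.

*With replacement,* reveal only the group histograms. In each group, the distribution of the last member's message changes by $\frac1r$ times the difference of the distributions of $\mathcal R(x')$ and $\mathcal R(x)$. The distribution of a histogram is linear in that of each message. So (1) with $m=k$ gives the claim with $b=s$.

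*Without replacement,* let the last member first choose $s-1$ of its unchanged records. Its final record is the changed one with probability $s/r$, and otherwise is uniform among the remaining unchanged ones. Reveal all sampled indices except this final one. The distribution of the final message changes by $\frac sr$ times the same difference. So (1) with $m=ks$ gives the claim with $b=1$.

In both cases $\mathbb E\tilde L^q\le\prod_j\mathbb Ee^{qX_j}\le e^{Cq^2\tau^2}$, and the same holds for partial products. The partial products form a martingale whose increments have $L^4$ norm at most $C\tau/\sqrt b$. The inequalities of Burkholder and Minkowski give $\|\tilde L-1\|_4^2\le C\tau^2$. ∎

We now prove Theorem 1. Suppose the datasets differ at client 1. If $k<n$, choose $k-1$ other clients and one substitute at random. Complete the cohort with client 1 with probability $\gamma$, and with the substitute otherwise. This gives a uniform cohort. By joint convexity we may fix the $k-1$ clients and the substitute, so it suffices to compare
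$$Q=(1-\gamma)P_0+\gamma P\qquad\text{and}\qquad Q'=(1-\gamma)P_0+\gamma P'.$$
If $k=n$, take $P_0=P$.

Let $\pi=\gamma P/Q$ be the posterior probability that client 1 is present. Then $Q'/Q=1+\pi(L-1)$. We have $\pi\le1$, and also $\pi\le\gamma\max\{1,P/P_0\}$ because $Q\ge\min\{P_0,P\}$. By Lemma 2,
$$\|\pi\|_{L^4(P)}\le2\min\{1,\gamma e^{C\mu^2}\}.$$

For $y\ge-1$ and $\lambda\ge2$, Taylor's theorem gives $(1+y)^\lambda\le1+\lambda y+\binom\lambda2y^2\max\{1,1+y\}^{\lambda-2}$. Using $Q\pi=\gamma P$ and then Hölder's inequality under $P$,
$$
\begin{aligned}
\mathbb E_Q(Q'/Q)^\lambda&\le1+\binom\lambda2\gamma\,\mathbb E_P\big[\pi(L-1)^2\max\{1,L\}^{\lambda}\big]\\
&\le1+\binom\lambda2\gamma\,\|\pi\|_4\,\|L-1\|_4^2\,\big(1+\mathbb E_PL^{4\lambda}\big)^{1/4}.
\end{aligned}
$$
The last factor is at most $C$ because $\lambda\tau\le1$. Lemma 2 and $\log(1+y)\le y$ complete the proof. ∎

## 5 Proof of Theorem 2: Lower Bound

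Randomized response flips a bit with probability $p=1/(1+a)$. Put $\Delta=1-2p\in[\epsilon_0/3,\epsilon_0/2]$ and $m=ks$. Note that $\mu=s\epsilon_0/\sqrt m$ and $\tau\le1/2$.

In $\mathcal D'$, client 1 holds only ones and all other clients hold only zeros. In $\mathcal D$, one record of client 1 is changed to zero. The output is the number $K$ of ones. Define $P_0,P,P',Q,Q'$ as in Section 4. The mean of $K$ is $mp$ under $P_0$ and $K_0=mp+s\Delta$ under $P'$.

Let $g$ equal $0$ below $K_0-4\sqrt m$, equal $1$ above $K_0+4\sqrt m$, and be linear in between.

Under both $P$ and $P'$, the count $K$ is distributed as a sum of $m$ independent bits. With replacement, we pass from $P$ to $P'$ by raising the means of $s$ bits by $\Delta/r$, one at a time. Without replacement, we raise the mean of one bit by $s\Delta/r$.

Raising a mean by $\eta$ increases $\mathbb Eg$ by $\eta\,\mathbb E[g(K_-+1)-g(K_-)]$, where $K_-$ is the sum of the other bits. The mean of $K_-$ is within $1+s\Delta/r\le1+\sqrt m/4$ of $K_0$, and its variance is at most $m/4$. By Chebyshev's inequality, $K_-$ and $K_-+1$ both lie in the linear part of $g$ with probability at least $3/4$. Therefore
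$$\mathbb E_{P'}g-\mathbb E_Pg\ge\frac{s\Delta}r\cdot\frac34\cdot\frac1{8\sqrt m}\ge\frac\tau{32}.$$

Hoeffding's inequality gives $\mathbb E_{P_0}g\le e^{-2(\mu/3-4)_+^2}\le Ce^{-\mu^2/9}$, and so $\mathbb E_Qg^2\le\gamma+Ce^{-\mu^2/9}$. Put $y=Q'/Q-1$. Since $\mathbb E_Q[y_+g]\ge\mathbb E_Q[yg]\ge\gamma\tau/32$, the Cauchy–Schwarz inequality yields
$$\mathbb E_Qy_+^2\ge\xi:=c\gamma\tau^2\min\{1,\gamma e^{\mu^2/9}\},$$
where we take $c\le1$.

For $\lambda\ge2$ we have $(1+y)^\lambda\ge1+\lambda y+\binom\lambda2y_+^2$. Hence $\mathbb E_Q(Q'/Q)^\lambda\ge1+\binom\lambda2\xi$. Since $\binom\lambda2\xi\le1$, taking logarithms gives $\epsilon(\lambda)\ge\lambda\xi/4$. ∎

## 6 Proof of Theorem 3: Privacy-Convergence Converse

The main ingredient concerns one round of Definition 3. Let $Z_i$ be the sequence of messages of client $i$, in the uniformly random order in which it drew them. Let $H$ be the histogram of all the messages.

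**Theorem 5 (Information in a Shuffled Round).** Fix a cohort, numbered $1,\dots,k$, whose local datasets $X_1,\dots,X_k$ are independent and finitely valued. For all $\ell\ge s\ge1$,
$$\sum_{i=1}^kI(X_i;Z_i)\le15ak\,I(X_1,\dots,X_k;H)+a^2k.$$

We prove Theorem 5 in Section 7. We also need two known consequences of the entropy power inequality.

**Lemma 3.** Assume that the mutual informations below are finite.

(a) Let $U\sim\mathcal N(u_0,\sigma_1^2\mathbf I)$ and $V=U+\mathcal N(0,\sigma_2^2\mathbf I)$, and let $U\to V\to W$ be a Markov chain. Then $I(U;W)\le(\sigma_1^2/\sigma_2^2)\,I(V;W|U)$.

(b) Let $V_1,\dots,V_n$ be i.i.d. nondegenerate Gaussian vectors that are also independent given $W$. Then their average satisfies $I(\bar V;W)\le\frac1nI(V_1,\dots,V_n;W)$.

*Proof.* (a) The case $\sigma_1=0$ is trivial. Otherwise, standardize $U$ and $V$, and put $\eta=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. Then $U=\sqrt\eta\,V+\sqrt{1-\eta}\,V'$, where $V'$ is standard Gaussian and independent of $(V,W)$. Lemma 1(a), applied given $W$, shows that
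$$I(U;W)\le\eta I(V;W)=\eta\big(I(U;W)+I(V;W|U)\big).$$
Rearranging gives the claim.

(b) Lemma 1(a) gives $h(\sqrt n\,\bar V|W)\ge\frac1n\sum_ih(V_i|W)$. Without the conditioning this is an equality. Subtract, and use the two independence assumptions. ∎

### 6.1 The hard instance

Let $\sigma^2=v-1/r$, and let $\alpha\in(0,1]$ be chosen later. With independent Gaussian noises in $\mathbb R^d$, draw
$$w\sim\mathcal N(0,\alpha^2\mathbf I),\quad m_i=w+\mathcal N(0,\sigma^2\mathbf I),\quad z_{ij}=m_i+\mathcal N(0,\mathbf I),\quad x_{ij}=\mathrm{sign}(z_{ij})/\sqrt d .$$
Write $m=(m_i)$ and $z=(z_{ij})$. Let $\bar z_i$ be the average of $z_{ij}$ over $j$, and let $\bar z$ be the overall average. Then:

- $\bar z_i=m_i+\mathcal N(0,\mathbf I/r)$, and $(\bar z_i)_i$ is a sufficient statistic of $z$ for $m$.
- Given $w$, the $\bar z_i$ are i.i.d. $\mathcal N(w,v\mathbf I)$, and $\bar z$ is a sufficient statistic of $z$ for $w$.

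The protocol depends on these variables only through the finitely valued $\mathcal D$, so all the mutual informations below are finite.

### 6.2 Bounding the information about the mean

**Lemma 4.** $I(\mathcal D;Y|w)\le vrN\rho$.

*Proof.* Given $(m,w)$, the $z_{ij}$ are independent. Hence
$$I(z;Y|m,w)\le\sum_{i,j}I(z_{ij};Y\mid z_{-ij},m,w)\le N\rho,$$
because each term is at most the largest KL divergence between views on neighboring datasets. For $(\epsilon,\delta)$-DP, the bound on each term is proved in Appendix B.

Apply Lemma 3(a) given $w$, with $U=m$ and $V=(\bar z_i)_i$. It gives $I(m;Y|w)\le r\sigma^2N\rho$. Adding the two bounds, $I(\mathcal D;Y|w)\le I(m,z;Y|w)\le(1+r\sigma^2)N\rho=vrN\rho$. ∎

Let $Z^t=(Z_i^t)_{i\in\mathcal U_t}$ be the labelled messages of round $t$. Define $\Pi_t=(S,\omega,Z^1,\dots,Z^t)$ and $\Pi=\Pi_T$. The view $Y$ is a function of $\Pi$.

**Lemma 5.** Given $(w,\Pi_t)$, the blocks $(z_{ij})_j$ of different clients are independent. Moreover,
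$$I(\mathcal D;\Pi|w)\le15ak\,(vrN\rho+\kappa)+a^2kT.$$

*Proof.* The blocks are independent given $(w,S,\omega)$. The conditional probability of $Z^1,\dots,Z^t$ is a product of factors $\Pr[Z_i^{t'}\mid\mathcal D_i,\omega,H_{<t'}]$. For a fixed value of $\Pi_t$, each factor depends on one block only. So the posterior is a product distribution.

We may therefore apply Theorem 5 given each value of $(w,\Pi_{t-1})$. Averaging,
$$I(\mathcal D;Z^t|w,\Pi_{t-1})\le15ak\,I(\mathcal D;H_t|w,\Pi_{t-1})+a^2k .$$
Here we used that, for independent clients, the information in $Z^t$ is the sum of the informations in the $Z_i^t$.

Given $(\mathcal D,w,\Pi_{t-1})$, the distribution of $H_t$ depends only on $(\mathcal D,S,\omega,H_{<t})$. Since conditioning reduces entropy,
$$I(\mathcal D;H_t|w,\Pi_{t-1})\le I(\mathcal D;H_t|w,S,\omega,H_{<t}).$$
The right side sums over $t$ to $I(\mathcal D;Y|w,S)\le I(\mathcal D;Y|w)+\kappa$. The chain rule and Lemma 4 finish the proof, as $\Pi_0=(S,\omega)$ is independent of $(\mathcal D,w)$. ∎

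**Lemma 6.** $I(w;Y)\le\alpha^2J_v$.

*Proof.* For $W=Y$ and for $W=\Pi$, Lemma 3(a) gives
$$I(w;W)\le\frac{n\alpha^2}v\,I(\bar z;W|w).$$
For $W=Y$, Lemma 4 bounds the right side by $\alpha^2N^2\rho$. For $W=\Pi$, Lemma 3(b) and the independence in Lemma 5 bound it by $(\alpha^2/v)\,I(\mathcal D;\Pi|w)$. Now use the bound in Lemma 5, the identity $krN=\gamma N^2$, and $I(w;Y)\le I(w;\Pi)$. ∎

### 6.3 Completing the proof

Let $\bar x$ be the average record and $\hat\theta$ the output. The excess risk, averaged over the instance, is $\mathbb E[\|\bar x\|-\langle\hat\theta,\bar x\rangle]$.

Define $\psi(t)=\mathbb E\,\mathrm{sign}(t+\mathcal N(0,1+\sigma^2))$, and apply it to vectors coordinatewise. It is odd, concave on $[0,\infty)$, and $\sqrt{2/\pi}$-Lipschitz. We have $\mathbb E[\bar x|w]=\psi(w)/\sqrt d$. Three estimates remain.

First, let $g,g'$ be independent standard Gaussians. By concavity and $\sigma^2\le1$,
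$$\mathbb E\|\bar x\|\ge\mathbb E\big\langle\mathrm{sign}(w)/\sqrt d,\ \bar x\big\rangle=\mathbb E\psi(\alpha|g|)\ge\alpha\Pr\big[\sqrt2|g'|\le|g|\big]=\frac{2\alpha}\pi\arctan\frac1{\sqrt2}\ge0.39\,\alpha .$$

Second, given $w$, each coordinate of $\frac1r\sum_j\mathrm{sign}(z_{ij})$ has variance at most $1/r+\sigma^2=v$. Indeed, its variance given $m_i$ is at most $1/r$, and its mean given $m_i$ is a $1$-Lipschitz function of one coordinate of $m_i$. The clients are independent given $w$, so
$$\mathbb E\big\|\bar x-\psi(w)/\sqrt d\big\|\le\sqrt{v/n}.$$

Third, for a fixed $\theta$ in the unit ball, $\langle\theta,\psi(w)\rangle/\sqrt d$ is centered and $\sqrt{2/(\pi d)}$-Lipschitz in $w$. By Gaussian concentration, its log moment generating function at $t$ is at most $t^2\alpha^2/(\pi d)$. Apply Lemma 1(c) to the joint distribution of $(w,Y)$ and the product of its marginals, and optimize over $t$. With Lemma 6,
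$$\mathbb E\big\langle\hat\theta,\psi(w)/\sqrt d\big\rangle\le2\alpha\sqrt{\frac{I(w;Y)}{\pi d}}\le\frac{2\alpha^2}{\sqrt\pi}\sqrt{J_v/d}.$$

Take $\alpha=\min\{1,\frac16\sqrt{d/J_v}\}$. The last expression is then at most $0.19\,\alpha$. The average excess risk is therefore at least $\alpha/5-\sqrt{v/n}$, and some dataset attains at least the average. ∎

## 7 Proof of Theorem 5: Information in a Shuffled Round

The proof passes through an auxiliary Gaussian channel. We first show that $H$ is as informative as a noisy sum of the clients' mean message distributions, up to a factor $O(a)$. The entropy power inequality splits this sum into its terms. Finally, each noisy term controls the messages of one client.

Discard symbols that have probability zero, and let $\nu(y)=\inf_x\Pr[\mathcal R(x)=y]$. Every list entry $p$ satisfies $\nu\le p\le a\nu$. Equip functions on the alphabet with the inner product $\langle f,g\rangle=\sum_y\nu(y)f(y)g(y)$. Norms and Gaussian vectors in this section refer to this inner product.

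Let $p_{i1},\dots,p_{i\ell}$ be the list of client $i$, which is a function of $X_i$. Put
$$F_i=\frac1\ell\sum_{j=1}^\ell\frac{p_{ij}}\nu,\qquad F=\sum_{i=1}^kF_i,\qquad X=(X_1,\dots,X_k).$$
Then $1\le F_i\le a$, and given $X_i$, each message of client $i$ has distribution $F_i\nu$.

### 7.1 Estimating the sum from the histogram

**Lemma 7.** $\dfrac s{2k}\,\mathbb E\|F-\mathbb E[F|H]\|^2\le4a\,I(X;H)$.

*Proof.* Let $\beta=1/(4ak)$ and $\Lambda(f)=\sum_yH(y)f(y)-\frac s2\|f\|^2$. Fix $X$ and any possible value $f$ of $F$. Put $\varphi=f-F$, so that $|\beta\varphi|\le1$.

The expectation of $\exp(\beta\sum_{t=1}^s\varphi(Z_{it}))$ is the average, over $s$-subsets of the list, of the product of the numbers $\sum_yp_{ij}(y)e^{\beta\varphi(y)}$. By Maclaurin's inequality it is at most the $s$-th power of their mean. Since $e^t\le1+t+t^2$ for $|t|\le1$, this mean is at most
$$1+\beta\langle F_i,\varphi\rangle+\beta^2a\|\varphi\|^2.$$
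Multiplying over the clients,
$$\mathbb E\Big[e^{\beta\sum_yH(y)\varphi(y)}\,\Big|\,X\Big]\le\exp\Big(\beta s\langle F,\varphi\rangle+\frac{\beta s}4\|\varphi\|^2\Big).$$
We have $\Lambda(f)-\Lambda(F)=\sum_yH(y)\varphi(y)-s\langle F,\varphi\rangle-\frac s2\|\varphi\|^2$. Therefore
$$\mathbb E\exp\Big(\beta\big(\Lambda(f)-\Lambda(F)\big)+\frac{\beta s}4\|f-F\|^2\Big)\le1.\tag{2}$$

Let $X'$ be a conditionally independent copy of $X$ given $H$, and let $F'$ be the corresponding sum. Compare the distribution of $(X,H,X')$ with the one in which $X'$ is independent of $(X,H)$. Their KL divergence is $I(X';H)=I(X;H)$. Under the second distribution, (2) holds with $f=F'$. So Lemma 1(c) gives
$$\beta\,\mathbb E[\Lambda(F')-\Lambda(F)]+\frac{\beta s}4\,\mathbb E\|F'-F\|^2\le I(X;H).$$
The first term is zero because $(X',H)$ and $(X,H)$ have the same distribution. Finally, $\mathbb E\|F'-F\|^2=2\,\mathbb E\|F-\mathbb E[F|H]\|^2$. ∎

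### 7.2 Splitting the sum

Let $G_i=F_i+\mathcal N(0,\mathbf I/s)$, with noises independent of each other and of everything else. Then $G=\sum_iG_i=F+\mathcal N(0,k\mathbf I/s)$.

**Lemma 8.** $\sum_iI(F_i;G_i)\le5ak\,I(X;H)$.

*Proof.* Given $H$, use $\mathcal N(\mathbb E[F|H],k\mathbf I/s)$ as a reference distribution for $G$. With Lemma 7 this gives
$$I(F;G)\le I(F;H)+I(F;G|H)\le I(X;H)+\frac s{2k}\mathbb E\|F-\mathbb E[F|H]\|^2\le5a\,I(X;H).$$
The $G_i$ are independent, so Lemma 1(a) gives $h(G/\sqrt k)\ge\frac1k\sum_ih(G_i)$. The noise in $G/\sqrt k$ has the same distribution as the noise in each $G_i$. Subtracting its entropy gives $I(F;G)\ge\frac1k\sum_iI(F_i;G_i)$. ∎

### 7.3 Returning to the messages

The messages of a client are dependent because they are drawn without replacement. The next lemma bounds this dependence uniformly in $s$ and $\ell$.

**Lemma 9.** For every value of $X_i$, we have $\mathrm{KL}\big(P_{Z_i|X_i}\,\|\,(F_i\nu)^{\otimes s}\big)\le a^2$.

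*Proof.* The case $s=1$ is trivial, so let $\ell\ge s\ge2$. Continue sampling until the list is exhausted. This gives exchangeable messages $M_1,\dots,M_\ell$. Let $j^*$ be the index of the last entry used. The divergence equals
$$\sum_{t=2}^sI(M_t;M_{<t})\le(s-1)\,I(M_\ell;M_{<\ell})\le(s-1)\,I(j^*;M_{<\ell}).$$

The last information is at most the largest KL divergence between the distributions of $M_{<\ell}$ for two values of $j^*$. These are shuffles of two lists of length $\ell-1$ that differ in one entry, say $p$ and $p'$.

Write each of the $\ell-2$ common entries as a mixture that gives weight $1/a$ to $p'$. Reveal which of them use $p'$, and reveal the positions and values of the messages from the other common entries. If $b\sim\mathrm{Bin}(\ell-2,1/a)$ of them use $p'$, the remaining likelihood ratio is the average of $p/p'$ over $b+1$ messages. The corresponding $\chi^2$ divergence is $\chi^2(p\|p')/(b+1)\le a/(b+1)$.

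Since $\mathrm{KL}\le\chi^2$ and $\mathbb E\frac1{b+1}\le\frac a{\ell-1}$, we get $I(j^*;M_{<\ell})\le a^2/(\ell-1)$. ∎

We can now prove Theorem 5. Let $\hat F_i=\mathbb E[F_i|G_i]$. Then $\hat F_i\nu$ is a probability distribution and $\hat F_i\ge1$. Hence
$$\mathrm{KL}(F_i\nu\|\hat F_i\nu)\le\chi^2(F_i\nu\|\hat F_i\nu)\le\|F_i-\hat F_i\|^2.$$
Given $G_i$, use $(\hat F_i\nu)^{\otimes s}$ as a reference distribution for $Z_i$. Given $X_i$, the sequence $Z_i$ is independent of $G_i$ and has marginals $F_i\nu$. By Lemma 9 and Lemma 1(b),
$$I(X_i;Z_i|G_i)\le a^2+s\,\mathbb E\|F_i-\hat F_i\|^2\le a^2+2I(F_i;G_i).$$
Thus $I(X_i;Z_i)\le I(X_i;G_i)+I(X_i;Z_i|G_i)\le3I(F_i;G_i)+a^2$. Sum over $i$ and apply Lemma 8. ∎

## 8 Proof of Theorem 4: Privacy-Convergence Achievability

Let $C_1$ be the constant in Theorem 1, and let $c_1=\min\{1/12,1/(4C_1)\}$. Choose
$$\mu^2=c_1\big(\gamma u+\log(1+u)\big)=\frac{c_1J^*}{Tk^2},\qquad s=\lceil k\mu^2\rceil,\qquad\epsilon_0=\mu\sqrt{k/s}\le1 .$$

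**Privacy.** Since $\log(1+u)\le\log(1/\gamma)+\gamma u$ and $\gamma u/r^2=\rho/(\gamma T)$,
$$\tau^2\le c_1\Big(\frac{2\rho}{\gamma T}+\frac{\log(e/\gamma)}{r^2}\Big).$$
So every order $\lambda$ in the statement satisfies $\lambda\le1/\tau$. Theorem 1, adaptive composition and the identity $T\gamma^2/r^2=\rho/u$ bound the total RDP by
$$C_1\lambda\rho\,\frac{\mu^2}u\min\{1/\gamma,\ e^{C_1\mu^2}\}.$$

If $\gamma u\ge\log(1+u)$, then $\mu^2\le2c_1\gamma u$, and this is at most $2c_1C_1\lambda\rho\le\lambda\rho/2$. Otherwise $\mu^2\le2c_1\log(1+u)$ and $e^{C_1\mu^2}\le\sqrt{1+u}$. The inequality $\sqrt{1+u}\,\log(1+u)\le u$ then gives the same bound.

**Convergence.** We use the $\ell_2$ randomizer of [GDD+21a]. It is $\epsilon_0$-LDP, has finite range, and is unbiased on the unit ball, with variance at most $Cd/\epsilon_0^2$ for $\epsilon_0\le1$.

The average of the $ks$ messages is an unbiased estimate of a subgradient. Conditioning on the sampled records shows that its second moment is at most
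$$G^2=1+\frac{Cd}{ks\epsilon_0^2}=1+\frac{CdT}{c_1J^*}.$$
Projected SGD with step size $1/(G\sqrt T)$ and averaged iterates has excess risk $O(G/\sqrt T)$, as claimed. ∎

*Proof of Corollary 1.* For $\epsilon_0\le1$ we have $J_1\le50J$. Theorem 3 with $v=1$ gives the lower bound, since $d\ge CJ/n$ absorbs the subtracted term.

For the upper bound, the hypotheses allow $\lambda=2$ in Theorem 4, and they give $1/\sqrt T\le\sqrt{d/J}$. It remains to compare $J^*$ with $J$.

- If $u\le1$, then $J^*\ge N^2\rho/2\ge J/2$.
- If $u\ge1$, then $\log(1+u)\ge\log2$, so $J^*\ge J\log2/\log(e/\gamma)$.
- If $u\ge\gamma^{-b}$, then $\log(1+u)=\Omega_b(\log(e/\gamma))$, so $J^*=\Omega_b(J)$. ∎

## A Literature Review

**Sampling and shuffling:** The coupling through a substitute in Section 4 follows [WBK19], and the ternary estimate used there is from [GDD21]. The mixture argument in Lemma 9 is that of [FMT21, GDD+21b]. Han and Niles-Weed [HN24] prove more general bounds on the distance between a permutation mixture and a product distribution. We included a short proof of the case we need.

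**Distributed estimation:** Lemma 3 follows the use of the conditional entropy power inequality in the Gaussian CEO problem [Ooh98]. The product structure of a labelled transcript is standard in communication lower bounds; see [BGM+16]. Lemma 7 adapts the exponential-moment method for bounding estimation error by information [Zha06]. The new step is Theorem 5, which makes these tools applicable to anonymous messages from secret, overlapping cohorts.

## B Completing the Proof of Lemma 4

Assume $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le1/2$. Fix all records but one, and let $K_x$ be the distribution of the view when that record equals $x\in\{\pm d^{-1/2}\}^d$. We show that $I(x;Y)\le3\epsilon^2+5\delta d$ for every distribution of $x$.

Fix one of these distributions and call it $K$. Write $K_x=g_x+e_x$, where $g_x=\min\{K_x,e^\epsilon K\}$. By privacy, $e_x$ has mass at most $\delta$. So the reference measure $(1-\delta)K+2^{-d}\sum_xe_x$ has mass at most $1$. With $\phi_x=dg_x/dK\le e^\epsilon$, the log-sum inequality gives
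$$I(x;Y)\le\max_x\mathbb E_K[\phi_x\log\phi_x]+\log\frac1{1-\delta}+\delta d\log2 .$$

We have $\phi\log\phi\le(\phi-1)+(\phi-1)^2$ and $\mathbb E_K\phi_x\le1$. Also,
$$(\phi_x-1)^2\le(e^\epsilon-1)^2+2(e^{-\epsilon}-\phi_x)_+ ,$$
and privacy in the reverse direction gives $\mathbb E_K(e^{-\epsilon}-\phi_x)_+\le\delta$. Hence
$$I(x;Y)\le3\epsilon^2+2\delta+2\delta+\delta d\log2\le3\epsilon^2+5\delta d.\qquad∎$$
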